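# A Near-Linear Algorithm for Vessel Speed Optimization with Convex Leg and Port Costs

Claude

*Autonomous unpublished manuscript*

Consider a fixed route of $n$ legs and a time horizon $T$. Each leg has its own convex cost of sailing time, each port has its own convex cost of arrival time, and these functions can only be evaluated. We show that an optimal schedule in integer time can be found in $O(n\log^3 n\,\log(nT))$ time. In continuous time, a feasible schedule within $\varepsilon$ of an optimal one is found within the same bound with $T/\varepsilon$ in place of $T$. The earlier bounds known to us for arbitrary convex functions are at least quadratic in $n$. For convex costs on any noncrossing family of transit times, the corresponding bound is $n^{1+o(1)}\log(nT)$.

**Keywords:** maritime transportation; speed optimization; soft time windows; laminar convex functions

## 1. INTRODUCTION

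A ship saves fuel by sailing slowly, but it must also reach its ports at acceptable times. Norstad et al. [15] gave a recursive algorithm that balances these goals on a fixed route. Hvattum et al. [9] proved that it is exact and takes $O(n^2)$ time. Their result needs two assumptions: all legs share one fuel curve, and all arrival times inside a window are equally good. In practice, fuel curves vary between legs [7], and early or late arrival is often allowed at a price [5, 6]. We remove both assumptions and obtain a running time that is nearly linear in $n$.

A ship calls at ports $0,\dots,n$, where $n\ge4$. Let $t_i$ be the arrival time at port $i$, and let $x_i$ be the sailing time on leg $i$, which leads from port $i-1$ to port $i$. The problem is to

$$\text{minimize}\quad \sum_{i=1}^{n} f_i(x_i)+\sum_{i=1}^{n-1} g_i(t_i) \tag{1}$$

subject to

$$x_i=t_i-t_{i-1}\qquad i=1,\dots,n \tag{2}$$

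$$t_0=0,\qquad t_n=T. \tag{3}$$

Each function is convex and continuous on a given closed subinterval of $[0,T]$, called its *domain*, and its argument must lie in that interval. The domains express speed limits and hard time windows. We assume neither differentiability nor strict convexity. One function evaluation, arithmetic operation, rounding or comparison takes unit time.

The model of [9] is a special case. If leg $i$ has length $d_i$, the maximum speed is $\bar v$, and the fuel cost per mile $c$ is continuous, convex and non-decreasing in speed, take $f_i(x)=d_i\,c(d_i/x)$ on $[d_i/\bar v,T]$ and $g_i=0$ on the time window of port $i$.

Fast algorithms are known when one of the two sums in (1) is restricted. Schoot Uiterkamp et al. [16] solve the model of [9] in $O(n\log n)$ time. That model can also be viewed as a taut string problem, for which linear-time methods exist (see [10]). For arbitrary $f_i$ and hard windows only, Vidal et al. [17] find an integer optimum in $O(n\log n\log T)$ time. For arbitrary $g_i$ and order constraints only, Ahuja and Orlin [2] need $O(n\log T)$ time. These algorithms remain faster than ours on their special cases.

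When both sums are arbitrary, the bounds known to us are at least quadratic. The algorithm of Ahuja et al. [1] takes $O(n^2\log n\log(nT))$ time on (1)–(3). Lu and Hochbaum [11] study the same objective as a generalized total variation problem. Their general algorithm is also quadratic in $n$, and their faster variant needs differentiable $g_i$ and strictly convex $f_i$. The almost-linear convex flow algorithm of Chen et al. [4] works in another model: it needs self-concordant barriers for the costs, and it approximates the objective value.

Our main results, Propositions 8 and 10, are as follows. The algorithms are deterministic, and the bounds do not depend on the function values.

* If $T$ is an integer and arrival times must be integers, (1)–(3) can be solved exactly in $O(n\log^3n\,\log(nT))$ time with $O(n\log n\,\log(nT))$ evaluations. For $T\ge n^2$, this number of evaluations is within a factor $O(\log n)$ of the best possible for a deterministic algorithm.
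* In continuous time, the same upper bounds with $T/\varepsilon$ in place of $T$ give a feasible schedule whose arrival times are within $\varepsilon$ of those of an optimal schedule.
* If the port costs are replaced by convex costs on any noncrossing family of transit times $t_b-t_a$, both tasks can be done with $n(\log n)^{O(\log\log n)}$ in place of $n\log^3n$.

The obstacle to a fast algorithm is that moving one time unit between two distant legs changes every arrival time in between. A scaling method that makes about $n$ such moves per phase therefore uses about $n^2$ evaluations. Instead, we sample every function sparsely and solve the resulting piecewise linear problem in one pass. Errors from sampling the $f_i$ are controlled in the $\ell_1$ norm of the sailing times. Errors from sampling the $g_i$ are controlled in the $\ell_\infty$ norm of the arrival times. Neither estimate loses a factor depending on $n$, and each drives one of two nested loops.

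Algorithm 1 shows the two loops for integer times and integer domain endpoints. The *solution* of an instance always means its lexicographically smallest optimal vector $x$. An *interpolant* of a function agrees with it at a set of integer sample points and is linear between them. Both endpoints of the domain are always sampled, and points outside the domain are discarded. We use the offsets

$$s_0=0,\qquad s_{k+1}=s_k+\max\{1,\lfloor s_k/4\rfloor\}. \tag{4}$$

**Algorithm 1** *NestedSampling*$(f,g)$

```
x_i ← left endpoint of the domain of f_i, for all i
repeat                                              (outer loop)
    z ← x
    F_i ← interpolant of f_i at the points z_i ± s_k, for all i
    J_i ← domain of g_i, for all i
    repeat                                          (inner loop)
        w ← max{1, ⌈(largest length of a J_i)/16⌉}
        G_i ← interpolant of g_i restricted to J_i,
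              sampled at every w-th integer, for all i
        x ← solution of the instance (F, G), with arrival times t
        J_i ← J_i ∩ [t_i − 2w, t_i + 2w], for all i
    until w = 1
until x = z
return x
```

Several ingredients are classical. Successive piecewise linear approximation is used by Meyer [12] and, with proximity bounds, by Hochbaum and Shanthikumar [8]. Halving the ranges of all variables at once appears in [2]. Propositions 1 and 7 are forms of the exchange and proximity properties of laminar convex functions [13, 14], and Proposition 5 is dynamic programming on lists of slopes, as in [3, 10]. We include their proofs for completeness. Our contribution is the pair of estimates in Propositions 3 and 4, their nesting, and the recursion of Section 4.

Section 2 illustrates the algorithm, Section 3 proves its exactness and running time, and Section 4 treats transit time costs.

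## 2. EXAMPLE

A ship has $T=320$ hours for four legs of 1,000 miles each, and its maximum speed is 25 knots. Let $f_i(x)=10^6/x^2$ on $[40,320]$. Lateness costs $g_1(t)=2\max\{0,t-50\}$ at port 1 and $g_2(t)=\max\{0,t-120\}^2/8$ at port 2. Port 3 has the hard window $[230,260]$. Table 1 shows the outcome of the first two outer iterations.

TABLE 1. Outer iterations of Algorithm 1.

| $i$ | Start: $x_i$ | Iteration 1: $x_i$ | Iteration 1: $t_i$ | Iteration 2: $x_i$ | Iteration 2: $t_i$ |
|---|---|---|---|---|---|
| 1 | 40 | 62 | 62 | 64 | 64 |
| 2 | 40 | 73 | 135 | 70 | 134 |
| 3 | 40 | 95 | 230 | 96 | 230 |
| 4 | 40 | 90 | 320 | 90 | 320 |

In the first iteration, the samples of each $f_i$ are dense near 40 and sparse further away. Between 60 and 110 they are $62, 67, 73, 81, 91$ and $103$. The inner loop finds the best schedule for these interpolants and the true port costs. Its true cost is 734.18, and the $\ell_1$ distance to the optimal sailing times falls from 160 to 6.

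The second iteration centers the samples at this schedule and reaches the optimum, of cost 732.69. A third iteration returns the same vector, and the algorithm stops. The optimal speeds are about 15.6, 14.3, 10.4 and 11.1 knots.

## 3. ANALYSIS OF ALGORITHM 1

We use notation that also covers Section 4. An *instance* is a rooted ordered tree whose leaves, from left to right, are the legs. A node may have a single child. For a node $A$, let $x(A)$ be the sum of $x_i$ over the leaves in its subtree. Each node has a continuous convex function $h_A$ on a bounded closed interval, and the domain at the root is a single point. We minimize

$$H(x)=\sum_A h_A(x(A))$$

over the *feasible* vectors, those for which every $x(A)$ lies in the domain of $h_A$. In an *integer instance*, the vector $x$ and all domain endpoints are integers, of either sign.

For (1)–(3), leaf $i$ carries $f_i$, and there are internal nodes $P_1,\dots,P_n$. The children of $P_i$ are $P_{i-1}$, if $i>1$, and leaf $i$, so that $x(P_i)=t_i$. Node $P_i$ carries $g_i$ for $i<n$, and the root $P_n$ carries the zero function on $\{T\}$. We call an instance on this tree a *route instance*.

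Feasibility can be tested in linear time. The attainable totals at a node form an interval, namely the intersection of its domain with the sum of the intervals of its children. These intervals are computed from the leaves upward, and a feasible vector is then found by distributing the total downward. From now on, instances are assumed feasible.

An *exchange* is a vector $e=u_i-u_j$, where $u_i$ and $u_j$ are distinct unit vectors. It *affects* a node $A$ if $e(A)\neq0$, that is, if exactly one of the leaves $i$ and $j$ is in the subtree of $A$.

**Proposition 1.** *Every $y\in\mathbb R^n$ with coordinate sum zero can be written as $y=\sum_e\lambda_e e$, with at most $n$ exchanges and all $\lambda_e>0$, so that $e(A)$ has the sign of $y(A)$ whenever $e$ affects $A$. If $y$ is integral, so are the $\lambda_e$. In particular,*

$$|y(A)|=\sum_{e\text{ affects }A}\lambda_e,\qquad \|y\|_1=2\sum_e\lambda_e. \tag{5}$$

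**Proof.** Keep a remainder, initially $y$, and visit the nodes with children before parents. While the subtree of the current node has a leaf $i$ with positive remainder and a leaf $j$ with negative remainder, subtract the largest multiple of $u_i-u_j$ that reverses neither sign. Each subtraction makes a coordinate zero, so there are at most $n$ of them. The remainder is zero after the root is visited.

No exchange chosen up to the end of the visit to $A$ affects $A$. At that moment, the remainders in the subtree of $A$ therefore sum to $y(A)$, and no two of them have opposite signs. Every later exchange that affects $A$ thus has the sign of $y(A)$. This gives the first identity in (5), and summing it over the leaves gives the second. ∎

A *cell* of an interpolant is the closed interval between two consecutive sample points. In Propositions 2–4, $x$ is the solution of an integer instance, and $\hat x$ is the solution after some functions have been replaced by interpolants. The new functions and objective are denoted by $\hat h_A$ and $\hat H$. We decompose $y=\hat x-x$ as in Proposition 1. A node $A$ is *critical* if its function was replaced and $x(A)$ and $\hat x(A)$ lie in a common cell of length at least 2.

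**Proposition 2.** *Every exchange in the decomposition of $y$ affects a critical node.*

**Proof.** Let $e$ be an exchange in the decomposition. For every node $A$, both $(x+e)(A)$ and $(\hat x-e)(A)$ lie between $x(A)$ and $\hat x(A)$. Hence $x+e$ and $\hat x-e$ are feasible.

Suppose that $e$ affects no critical node. Consider a node with $e(A)=1$, and put $a=x(A)$ and $b=\hat x(A)$, so that $a<b$. We claim that

$$h_A(a+1)-h_A(a)\le \hat h_A(b)-\hat h_A(b-1). \tag{6}$$

If $h_A$ was not replaced, this follows from convexity. Otherwise, let $[p,q]$ be the cell containing $[b-1,b]$. We have $a\le p$, because $p<a<b\le q$ would make $A$ critical. The right side of (6) is the average slope of $h_A$ on $[p,q]$. It is at least $h_A(p+1)-h_A(p)$, which is at least the left side.

If $e(A)=-1$, the mirror argument gives $h_A(a-1)-h_A(a)\le\hat h_A(b)-\hat h_A(b+1)$. Summing over the affected nodes yields

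$$[H(x+e)-H(x)]+[\hat H(\hat x-e)-\hat H(\hat x)]\le0.$$

Both brackets are nonnegative by optimality, so both are zero. Thus $x+e$ and $\hat x-e$ are optimal in their respective instances. One of $e$ and $-e$ is lexicographically negative, which contradicts the choice of $x$ or of $\hat x$. ∎

**Proposition 3.** *For each leaf $i$, let $z_i$ be an integer in its domain. Suppose that the function of each leaf $i$ is replaced by its interpolant at the points $z_i\pm s_k$, and that no other function is replaced. Then*

$$\|\hat x-x\|_1\le\tfrac12\|z-x\|_1 .$$

**Proof.** Let $i$ be a critical leaf, and take a cell of length at least 2 that contains $x_i$ and $\hat x_i$. The endpoint of this cell nearest to $z_i$ is at distance $s_k$ from $z_i$ for some $k$, and $s_k\le|x_i-z_i|$. By (4), the cell has length at most $s_k/4$. Hence $|y_i|\le|x_i-z_i|/4$. Proposition 2 and (5) now give

$$\|y\|_1=2\sum_e\lambda_e\le2\sum_{i\text{ critical}}|y_i|\le\tfrac12\|z-x\|_1 .\qquad∎$$

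**Proposition 4.** *Suppose that the nodes whose functions are replaced lie on one path from a leaf to the root, and that all their cells have length at most $w$. Then $|\hat x(A)-x(A)|\le2w$ for every node $A$ on that path.*

**Proof.** The subtrees along the path are nested, so the nodes of the path that a given exchange affects are consecutive. Let $A^-$ be the nearest critical node of the path at or below $A$, and let $A^+$ be the nearest one at or above $A$, where these exist. By Proposition 2, an exchange of the decomposition that affects $A$ also affects a critical node. It must therefore affect $A^-$ or $A^+$. By (5),

$$|y(A)|\le|y(A^-)|+|y(A^+)|,$$

where a missing term is zero. Each term is at most $w$, by the definition of a critical node. ∎

We next show how to solve the interpolated instances. A function is *explicit* if it is piecewise linear and is given by its integer breakpoints and its values there.

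**Proposition 5.** *Consider an integer instance in which all functions are explicit, and let $N$ be the total number of nodes and linear pieces. Its solution can be found in $O(N\log^2N)$ time, and in $O(N\log N)$ time for a route instance.*

**Proof.** Let $V_A(s)$ be the least cost of the subtree of $A$, including $h_A$, subject to $x(A)=s$. At a leaf, $V_A=h_A$. At an internal node, $V_A$ is $h_A$ plus the infimal convolution of the functions $V_B$ of its children. Hence every $V_A$ is convex.

Represent $V_A$ by the left endpoint $\ell_A$ of its domain and a list of linear pieces in order of slope. Each piece has a slope, an integer length, and the label of the leaf from which it originates. Each leaf also has a counter, initially the left endpoint of its domain. We maintain the following invariant: a vector attaining $V_A(s)$ is obtained from the counters by giving the first $s-\ell_A$ units of length in the list to their labels.

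The infimal convolution is formed by adding the left endpoints and merging the lists, because taking the cheapest available units is optimal for convex functions. To add $h_A$, first cut off the parts of the list outside its domain. Each length cut off on the left is added to the counter of its label. Then split the list at the breakpoints of $h_A$, and add the slope of $h_A$ to all slopes in each resulting range. These steps preserve the order of the list and the invariant. At the root the whole list is cut off, and the counters form an optimal vector.

When merging pieces of equal slope, put larger labels first. This is how the procedure would run if $\eta^i x_i$ were added to the cost of each leaf $i$, for a sufficiently small $\eta>0$. It therefore returns the lexicographically smallest optimal vector.

Store each list in a balanced search tree with subtree lengths and deferred slope additions. Inserting, deleting or splitting a piece, and adding a constant on a range, then take $O(\log N)$ time each. Each breakpoint or endpoint of an $h_A$ splits at most one piece, so all work other than merging takes $O(N\log N)$ time.

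In a route instance, merge by inserting the pieces of leaf $i$ into the list of $P_{i-1}$. This needs $O(N)$ insertions in total. In general, let $N_B$ count the nodes and input pieces in the subtree of $B$. Keep the list of the child with the largest $N_B$, and insert the $O(N_B)$ pieces of every other child $B$. The parent of such a child has at least twice its count, so there are $O(N\log N)$ insertions. ∎

**Proposition 6.** *Algorithm 1 is exact: it returns the solution of every integer route instance. If all domains have length at most $R\ge2$, the outer loop has $O(\log(nR))$ iterations, and each execution of the inner loop has $O(\log R)$ iterations.*

**Proof.** Fix an outer iteration, and let $x'$ be the solution of the instance $(F,g)$. We show that each $J_i$ always contains $x'(P_i)$. This holds initially. While it holds, $x'$ is also the solution of the instance in which each $g_i$ is restricted to $J_i$. Proposition 4, applied to that instance, shows that the next update keeps $x'(P_i)$ in $J_i$.

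If the largest length of a $J_i$ is $\ell>16$, the update reduces it to at most $4\lceil\ell/16\rceil\le\ell/2$. Hence $w=1$ after $O(\log R)$ iterations. In that iteration every integer of every $J_i$ is sampled, so the inner loop ends with $x=x'$.

Now let $x^*$ be the solution of $(f,g)$. By Proposition 3, each outer iteration ends with $\|x-x^*\|_1\le\frac12\|z-x^*\|_1$. In particular, $x=z$ implies $x=x^*$. The distance to $x^*$ is an integer and is initially at most $nR$. It is therefore zero after $O(\log(nR))$ iterations, and the algorithm stops at most one iteration later. ∎

Scaling will let us take $R$ polynomial in $n$. Consider any instance, with real domain endpoints allowed, and fix a feasible vector $\bar x$. For $\Delta>0$, let $x^\Delta$ be the lexicographically smallest minimizer of $H$ among the feasible vectors in $\bar x+\Delta\mathbb Z^n$. Define $x^0$ in the same way over all feasible real vectors. It exists by compactness.

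**Proposition 7.** *Let $\Delta>0$, and let $\delta=0$ or $\delta=\Delta/n$. Then the sums of $x^\Delta$ and of $x^\delta$ over any set of legs differ by at most $n\Delta$.*

**Proof.** Decompose $x^\Delta-x^\delta$ as in Proposition 1, and suppose that some $\lambda_e\ge\Delta$. At every node, the totals of $x^\delta+\Delta e$ and $x^\Delta-\Delta e$ lie between those of $x^\delta$ and $x^\Delta$, and the two pairs have the same sum. Both new vectors are therefore feasible for their respective problems, and convexity gives

$$H(x^\delta+\Delta e)+H(x^\Delta-\Delta e)\le H(x^\delta)+H(x^\Delta).$$

Both are then optimal, and one is lexicographically smaller than the vector it came from, a contradiction. Thus every $\lambda_e<\Delta$. The claim follows because there are at most $n$ exchanges. ∎

**Proposition 8.** *Consider a feasible problem (1)–(3).*

*(a) If $T$ is a positive integer and arrival times must be integers, an optimal schedule can be found in $O(n\log^3n\,\log(nT))$ time with $O(n\log n\,\log(nT))$ evaluations.*

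*(b) If arrival times are real and $0<\varepsilon\le T$, one can find a feasible schedule whose arrival and sailing times are all within $\varepsilon$ of those of an optimal schedule. The bounds are those of (a) with $T/\varepsilon$ in place of $T$.*

**Proof.** First consider Algorithm 1 with $R=2n^2$. The offsets (4) grow geometrically, so each $F_i$ has $O(\log n)$ pieces. Each $G_i$ has at most 16 pieces. By Proposition 6, there are $O(\log n)$ outer iterations and $O(\log^2n)$ inner iterations in all. Hence there are $O(n\log^2n)$ evaluations. By Proposition 5, an inner iteration takes $O(n\log^2n)$ time, so the whole run takes $O(n\log^4n)$ time.

For (a), round the domain endpoints inward, choose $\bar x$ integral, and put $\Delta_0=1$. For (b), choose any feasible $\bar x$ and put $\Delta_0=\varepsilon/n$. The vector $x^{\Delta_0}$ is the required schedule, by definition in (a) and by Proposition 7 with $\delta=0$ in (b).

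Let $\Delta_k=n^k\Delta_0$, and let $K$ be the least index with $\Delta_K>T$. All sailing times lie in $[0,T]$, so $x^{\Delta_K}=\bar x$. For $k=K-1,\dots,0$, substitute

$$x=x^{\Delta_{k+1}}+\Delta_k\,\xi,\qquad \xi\in\mathbb Z^n.$$

By Proposition 7, we may require $|\xi(A)|\le n^2$ at every node without excluding $x^{\Delta_k}$. After the endpoints are rounded inward, this is an integer route instance in $\xi$ whose domains have length at most $2n^2$. One run of Algorithm 1 therefore yields $x^{\Delta_k}$. The number of runs is $K=O(\log(nT/\Delta_0)/\log n)$, which gives both bounds. ∎

A standard adversary argument shows that the number of evaluations cannot be reduced by much.

**Proposition 9.** *For $T\ge2n$, every deterministic algorithm for the integer problem in Proposition 8(a) needs $\Omega(n\log(T/n))$ evaluations in the worst case.*

**Proof.** Let $M=\lfloor T/n\rfloor$, let each $f_i$ be zero on $[0,T]$, and give $g_i$ the domain $[(i-1)M,iM]$. The $g_i$ must then be minimized independently. We take them to be linear between consecutive integers. One evaluation can then be simulated by two at integers, so we consider only integer queries.

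For each port, the adversary builds nested integer intervals $I_0\supset I_1\supset\cdots$, where $I_0$ is the domain. At integers, the function is

$$g(t)=\max_k M^{-k}\operatorname{dist}(t,I_k),$$

which is convex. If a query $t$ lies in the last interval, and that interval has at least two points, the adversary appends the larger of the two parts left by deleting $t$. Once $t\notin I_k$, term $k$ is at least $M^{-k}$ and no later term exceeds $M^{-k}$, so the answer at $t$ never changes.

While the last interval has at least two points, any of them can still be made the unique minimizer. Each of the $n-1$ ports thus needs $\Omega(\log M)$ queries. ∎

## 4. TRANSIT TIME COSTS

A cost may also depend on the time between two calls, for example the time that a cargo spends on board. Let $\mathcal Q$ be a set of pairs $(a,b)$ with $0\le a<b\le n$, and replace (1) by

$$\text{minimize}\quad\sum_{i=1}^n f_i(x_i)+\sum_{(a,b)\in\mathcal Q}g_{ab}(t_b-t_a), \tag{7}$$

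with the same assumptions on the functions. We require $\mathcal Q$ to be *noncrossing*: no two of its pairs satisfy $a<a'<b<b'$. A cost or window at port $i$ counts as the pair $(0,i)$ and is subject to this condition. Problem (1)–(3) is the case in which all pairs have this form.

Any two of the sets of legs $\{a+1,\dots,b\}$ are nested or disjoint. Hence (7) is an instance in the sense of Section 3, with $O(n)$ nodes. After a suitable ordering of the variables, every laminar convex function [14] has the form (7). The algorithm of [1] again takes $O(n^2\log n\log(nT))$ time.

**Proposition 10.** *For problem (7), (2), (3) with $\mathcal Q$ noncrossing, the schedule described in Proposition 8(a) can be found in*

$$n\,(\log n)^{O(\log\log n)}\log(nT)=n^{1+o(1)}\log(nT)$$

*time. The schedule described in Proposition 8(b) can be found within the same bound with $T/\varepsilon$ in place of $T$.*

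**Proof.** The scaling in the proof of Proposition 8 applies to any tree. It is therefore enough to find the solution of an integer instance with domains of length at most $2n^2$ in $nL^{O(\log\log n)}$ time, where $L=\lceil\log_2n\rceil$. The values of $n$ and $L$ stay fixed throughout the recursion below.

We consider instances in which some nodes are *marked*. The function of a marked node is accessed by evaluation. Every unmarked node is a leaf with an explicit function of $O(L)$ pieces. Initially all nodes are marked. The *width* of a tree is the largest number of marked nodes of which none is an ancestor of another. We prove by induction on $k$ that an instance with $\nu=O(n)$ nodes and width $r<2^{2^k}$ can be solved in $\nu C_k$ time, where

$$C_0=O(L^4),\qquad C_k=O(L^2)\,C_{k-1}. \tag{8}$$

If $r\le1$, the marked nodes lie on one path from a leaf to the root. Apply the inner loop of Algorithm 1 to their functions. The argument for that loop in Proposition 6 uses only Proposition 4, so it finds the solution in $O(L)$ iterations. Each iteration solves an explicit instance of size $O(\nu L)$, which takes $O(\nu L^3)$ time by Proposition 5. This gives the bound on $C_0$.

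Now let $r\ge2$. Call a node *heavy* if its subtree has width greater than $\sqrt r$. The root is heavy, every ancestor of a heavy node is heavy, and no leaf is heavy. Let $B_1,\dots,B_m$ be the nodes that are not heavy but have a heavy parent, from left to right. Their subtrees partition the leaves. Form the *contracted instance* by replacing the subtree of each $B_j$ with a leaf that carries the convex function $V_{B_j}$ from the proof of Proposition 5. The domains of these functions have length at most $2n^2$, and the feasibility test finds them in $O(\nu)$ time.

Apply the outer loop of Algorithm 1 to the contracted instance. By Proposition 3, it reaches the solution in $O(L)$ iterations, provided that each iteration performs the following two tasks.

1. *Evaluate each $V_{B_j}$ at $O(L)$ points.* To evaluate $V_{B_j}(s)$, solve the subtree of $B_j$ with the domain at its root restricted to $\{s\}$, and add up the costs. This subtree has width at most $\sqrt r$. The subtrees have at most $\nu$ nodes together, so the task takes $O(L\nu C_{k-1})$ time.
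2. *Solve the contracted instance with its leaf functions interpolated.* The leaves are now explicit, so only the heavy nodes are marked. Disjoint subtrees of the uncontracted tree have widths summing to at most $r$. Hence this instance has width less than $\sqrt r$, and the task takes at most $\nu C_{k-1}$ time.

The induction hypothesis applies in both tasks because $\sqrt r<2^{2^{k-1}}$. Finally, solve each subtree once more, with the total assigned to it by the solution of the contracted instance. This produces an optimal vector within the time stated in (8).

It remains to check that this vector is the lexicographically smallest one, as the induction requires. Let $x$ be the solution, let $x'$ be any optimal vector, and decompose $x'-x$ as in Proposition 1. For each exchange $e=u_i-u_j$ in the decomposition, convexity gives

$$H(x+e)+H(x'-e)\le H(x)+H(x').$$

Thus $x+e$ is optimal, which forces $i<j$. Consequently, every prefix sum of $x$ is at most the corresponding prefix sum of $x'$. Every optimal vector of the contracted instance extends to an optimal vector $x'$. Hence $(x(B_1),\dots,x(B_m))$, which is optimal for the contracted instance, is its solution. Within each subtree, $x$ is the solution for the total $x(B_j)$, since otherwise that part of $x$ could be replaced by a cheaper or lexicographically smaller one. The procedure therefore returns $x$.

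The initial width is at most $n$, so some $k=O(\log\log n)$ suffices. Then (8) gives $C_k=L^{O(\log\log n)}$. ∎
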